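# The Price of Not Knowing the Plant in Online Input Design for Property Identification of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that certifies a property of a linear system can be very short if its designer already knows the system. This paper determines how much longer it must be in the worst case if the system is unknown and the inputs are chosen online. We assume that the state can be reset before each one-step experiment. With exact data and no prior, a property that plant-dependent inputs can always confirm in $c_+$ experiments and refute in $c_-$ experiments can be decided online in $c_+c_-$ experiments, and this product is attained. Our main result concerns noisy data. Let $F$ be any real index on the plants with $\|[A,B]\|\le R$. Suppose that each of these plants has $k$ orthonormal inputs that determine $F$ within $\delta$, against all plants whose responses differ by at most $\varepsilon$ in spectral norm. Then one deterministic online design determines $F$ within $2\delta$ from at most $2k^2R/\varepsilon$ orthonormal inputs, for any noise matrix of norm at most $\varepsilon/2$. This bound does not involve the dimensions of the system. For $k\ge33$, $R/\varepsilon\ge200$ and large state dimension, no deterministic design improves it by more than an absolute constant in the worst case, even with exact data. Weaker dimension-free bounds are proved for priors such as symmetric state matrices, and for noise that is bounded only per sample.

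## 1 Introduction

Input design faces a well-known circularity: the best experiment depends on the plant that it is meant to reveal. The usual remedy is to estimate a model first and to optimize the input for that model (Gerencsér et al., 2009; Wagenmaker et al., 2021). This remedy is of no use if we can afford only far fewer samples than parameter identification (ID) requires. We therefore ask two questions. (a) If short informative experiments exist, can they be found without identifying the plant? (b) If so, at what cost?

The informativity framework (van Waarde et al., 2020, 2022) decides whether a *given* dataset certifies a property, and shows that such data need not determine the model. Kang and You (2022) study the opposite situation, where one set of inputs must decide the property for *every* plant. They prove that such inputs must span a property-dependent minimum subspace. They also observe that feedback from earlier experiments saves inputs for some properties but not for others, and they leave online design, noise and prior information for future work.

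Existing online designs address particular objectives. The shortest experiments for parameter ID are known (van Waarde, 2022; Camlibel et al., 2025), as are those for stabilization from certain initial states under a stabilizability prior (Shakouri et al., 2025). For noisy data, Wang et al. (2026) select inputs so that a matrix-inequality margin does not decrease. Closest to our question, Peregudin and Dinh (2026) compare short experiments for robust stabilization with a designer who knows the plant. They work without resets, which is harder, and their comparison constants depend on the dimensions. To our knowledge, no earlier result compares online and plant-dependent designs for an arbitrary property, independently of the dimensions.

We give such a comparison for deterministic designs with resets. The benchmark is the *informative width* $k$, the largest number of inputs that a designer who knows the plant needs, over all plants in the prior.

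1. With exact data and no prior, the online cost of any property lies between $k$ and $k^2$ (Theorem 1).
2. With a norm bound $R$ and tolerance $\varepsilon$, at most $2k^2R/\varepsilon$ online inputs suffice, if the error is doubled and the noise bound is halved (Theorem 2). This is our main result.
3. The order $k^2R/\varepsilon$ is optimal jointly in both parameters, in large dimension (Theorem 3).
4. Bounds polynomial in $k$ and $R/\varepsilon$ persist for bounded priors that are closed under Galerkin projection, and for per-sample noise (Theorems 4 and 5).

Thus, under these priors, the number of online inputs can be bounded independently of the dimensions exactly when the informative width can.

Theorem 1 adapts the classical bound of decision-tree depth by the product of certificate sizes (see Buhrman and de Wolf, 2002, and Zhang and Shi, 2010, for parity queries). Its gluing step also appears in Lemma 3 of Kang and You (2022). That argument counts dimensions of intersections, and it breaks down under noise or a norm bound. Our replacement is a rotation that keeps the glued plant inside the prior and has errors summing to at most $kR$. The lower bound combines the usual AND–OR composition with an adversary that answers in fresh directions, an idea found in Nemirovsky (1992). Lower bounds for specific problems in the related matrix-vector model are given by Sun et al. (2019) and Dereziński et al. (2026).

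Section 2 formulates the problem. Sections 3 and 4 treat exact and noisy data, and Section 5 treats other priors and noise models. Section 6 concludes.

## 2 Problem formulation

Consider the unknown system
$$x_{t+1}=A^*x_t+B^*u_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m.$$
We identify a plant with $\Theta=[A,B]\in\Sigma:=\mathbb R^{n\times(n+m)}$ and write $\Theta^*$ for the true plant. An *input* is a pair $z=(x_0,u_0)$ of an initial state and a control. Its *response* is $\Theta^*z+w$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is a coordinate vector. A *contraction* is a matrix of norm at most one.

**Example 1 (Markov parameter).** Consider the property $e_1^\top ABe_1=0$, with exact data. Fewer than $n$ inputs fixed in advance cannot decide it. Indeed, let $v$ be a unit vector orthogonal to their state parts, and let $B=ve_1^\top$. Then $A=0$ and $A=e_1v^\top$ give the same responses, but only the first has the property.

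A designer who knows the plant needs only $(0,e_1)$ and $(Be_1,0)$. An online design can copy this choice, since the first response is $Be_1$. ∎

**Example 2 (Operating point).** Let a feedback law $\varphi$ and an offset $r$ be known, and let $D=\{x:\|(x,\varphi(x))\|\le1\}$. Suppose that, for every admissible plant, the equation
$$x=Ax+B\varphi(x)+r$$
has a solution $x(\Theta)\in D$. Suppose also that every $x\in D$ with residual at most $\varepsilon$ lies within $\delta$ of $x(\Theta)$.

The single input $(x(\Theta),\varphi(x(\Theta)))$ then certifies the operating point within $\delta$. Copying this design is no longer straightforward, because the input contains the quantity that we seek. ∎

### 2.1 Input sectional data and online designs

Following Kang and You (2022), we collect the inputs as the columns of a matrix $Z$. The responses then satisfy
$$X_+=\Theta^*Z+W.$$
An *online design* is a deterministic rule that chooses each input from the earlier responses, and eventually stops and returns an answer.

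Let $\Sigma_0\subseteq\Sigma$ be a known prior that contains $\Theta^*$. We describe a property by an *index* $F:\Sigma_0\to\mathbb R$. This can be the indicator of the property, the distance to the set of plants that have it, or a performance level. We assume no regularity of $F$.

Let $N(\varepsilon,\delta)$ be the least worst-case number of inputs of an online design with $\|Z\|\le1$ that returns $F(\Theta^*)$ within $\delta$, for all $\Theta^*\in\Sigma_0$ and all $W$ with $\|W\|\le\varepsilon$. The constraint on $Z$ fixes the scale of the noise.

### 2.2 Informative subspaces

**Definition 1.** A subspace $\mathcal L\subseteq\mathbb R^{n+m}$ with orthonormal basis $Z$ is *$(\varepsilon,\delta)$-informative at* $\Theta\in\Sigma_0$ if
$$\tilde\Theta\in\Sigma_0,\quad\|(\tilde\Theta-\Theta)Z\|\le\varepsilon\quad\Longrightarrow\quad|F(\tilde\Theta)-F(\Theta)|\le\delta .$$
The *informative width* $\kappa(\varepsilon,\delta)$ is the least $k$ such that every $\Theta\in\Sigma_0$ has an $(\varepsilon,\delta)$-informative subspace of dimension at most $k$.

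When $\kappa(\varepsilon,\delta)\le k$, we fix one such subspace $\mathcal L(\Theta)$ for each $\Theta$. The map $\Theta\mapsto\mathcal L(\Theta)$ represents the designer who knows the plant. It is determined by $F$ and $\Sigma_0$, requires no experiment, and may be discontinuous.

For an indicator $F$ and $\varepsilon=\delta=0$, sufficient richness in the sense of Kang and You (2022) means that the *same* subspace is informative at every plant. In Example 1 this requires dimension at least $n$, whereas the width is at most two.

### 2.3 The objective of this work

The width bounds the online cost from below.

**Lemma 1.** $\kappa(\varepsilon,2\delta)\le N(\varepsilon,\delta)$.

*Proof.* Run an optimal design on $\Theta$ with zero noise. Let $Z$ be its input matrix and $\mathcal L=\operatorname{im}Z$. Suppose that $\tilde\Theta-\Theta$ has norm at most $\varepsilon$ on $\mathcal L$. Then $W=(\Theta-\tilde\Theta)Z$ is an admissible noise, with which $\tilde\Theta$ produces the same record. The answer is therefore within $\delta$ of both $F(\Theta)$ and $F(\tilde\Theta)$. ∎

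Our objective is the best possible converse that does not involve $n$ or $m$.

## 3 Online design with exact data

In this section $\Sigma_0=\Sigma$, there is no noise, and $F$ is the indicator of a nonempty proper subset $\Sigma_{\mathcal P}\subset\Sigma$. Let $c(\Theta)$ be the least dimension of a $(0,0)$-informative subspace at $\Theta$. Let $c_+$ and $c_-$ be the maxima of $c(\Theta)$ over $\Sigma_{\mathcal P}$ and over its complement.

**Theorem 1.** *For every property,*
$$\max\{c_+,c_-\}\le N(0,0)\le c_+c_-.$$
*For all $p,q\ge1$, there is a structural property with $c_+=q$, $c_-=p$ and $N(0,0)=pq$.*

*Proof.* The first inequality is Lemma 1.

For the second, repeat the following round while the data are consistent with both answers. Choose a consistent plant $M_t\in\Sigma_{\mathcal P}$. Apply a basis of an informative subspace $\mathcal L_t$ at $M_t$, of dimension at most $c_+$. Let $\mathcal V_t$ be the span of the inputs before round $t$.

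Suppose that round $r$ is started. Then some $\Theta_-\notin\Sigma_{\mathcal P}$ is consistent with the data on $\mathcal V_r$. Let $\mathcal L_-$ be informative at $\Theta_-$, of dimension at most $c_-$. For $t\le r$, the plants $M_t$ and $\Theta_-$ agree on $\mathcal V_t$. Assume that
$$(\mathcal V_t+\mathcal L_t)\cap(\mathcal V_t+\mathcal L_-)=\mathcal V_t.$$
Then some plant equals $M_t$ on $\mathcal L_t$ and $\Theta_-$ on $\mathcal L_-$. It would both have and lack the property, which is impossible.

The intersection is therefore strictly larger than $\mathcal V_t$. Hence $\dim(\mathcal V_t+\mathcal L_-)-\dim\mathcal V_t$ decreases in each of the first $r$ rounds. This number is nonnegative and starts at no more than $c_-$, so $r\le c_-$.

For the last claim, split $n=pq$ nodes into $p$ groups of size $q$. Let the property be that some group has no self-loop, that is, $a_{jj}=0$ for all its nodes. Coordinate inputs give $c_+\le q$ and $c_-\le p$.

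An adversary starts from the plant $0$. Let $\Pi$ project onto the span of the inputs answered so far, and call node $j$ *exposed* if $\Pi e_j=e_j$. Just before answering an input that would expose the last unexposed nodes of a group, the adversary picks one of these nodes $j$ and sets row $j$ to $e_j^\top(I-\Pi)$. This preserves all earlier responses and makes $a_{jj}>0$.

After fewer than $pq$ inputs, some group is not fully exposed. Its rows are zero, so the current plant has the property. Making the same change in every such group gives a consistent plant without the property. Thus $N(0,0)\ge pq$, which also forces $c_+=q$ and $c_-=p$. ∎

## 4 Online design with noisy data

### 4.1 A dimension-free bound and its optimality

**Assumption 1.** Every $\Theta\in\Sigma_0$ satisfies $\|\Theta\|\le R$, and $\Theta C\in\Sigma_0$ for every square contraction $C$.

This covers the ball $\|\Theta\|\le R$ and the matrix ellipsoids $\Theta\Theta^\top\preceq Q$ with $Q\preceq R^2I$. Such sets may also be centered at a known nominal plant, since its responses can be subtracted.

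**Theorem 2.** *Under Assumption 1, for every index $F$, every $\varepsilon>0$ and every $\delta\ge0$,*
$$N(\varepsilon/2,\,2\delta)\ \le\ \frac{2R}{\varepsilon}\,\kappa(\varepsilon,\delta)^2 .$$

The case $\kappa(\varepsilon,\delta)=0$ is trivial. For $k=\kappa(\varepsilon,\delta)\ge1$, the following design achieves the bound.

**Algorithm 1.** Set $\mathcal V_1=\{0\}$ and $T=\lceil2kR/\varepsilon\rceil$. For $t=1,\dots,T$:

1. Form $H_t=X_+Z^\top$ from the data collected so far, with $H_1=0$.
2. Choose $M_t\in\Sigma_0$ with $\|M_t-H_t\|\le\varepsilon/2$.
3. Set $\mathcal V_{t+1}=\mathcal V_t+\mathcal L(M_t)$. If $t<T$, apply an orthonormal basis of $\mathcal V_{t+1}\cap\mathcal V_t^\perp$.

Return a median of $F(M_1),\dots,F(M_T)$.

With exact data, one may take $M_t$ to be the minimum-norm model. This model need not approach the plant, and it may mispredict the next responses in every round. We show only that most of the models have nearly the right index. The algorithm evaluates $\mathcal L(\cdot)$ and $F$ at $T$ known models, and we make no claim about the cost of these evaluations.

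The resulting data are themselves informative. Every plant in $\Sigma_0$ that explains them with admissible noise has its index within $2\delta$ of the answer.

The next result shows that Algorithm 1 has the optimal worst-case order.

**Theorem 3.** *Let $\Sigma_0=\{\Theta:\|\Theta\|\le R\}$, $k\ge33$, $0<\varepsilon\le R/200$ and $\delta=1/8$. There is an absolute constant $C_0$ such that, for every $n\ge C_0k^2R/\varepsilon$ and every $m$, some index $F$ has the following two properties.*

*(a) $\kappa(\varepsilon,\delta)\le k$.*

*(b) Every deterministic online design that determines $F$ within $2\delta$ uses more than*
$$\Big\lfloor\frac{k}{33}\Big\rfloor^2\frac{R}{20\,\varepsilon}$$
*inputs on some plant. This holds even with exact data and inputs of unrestricted size.*

*Proof.* See Appendix A. ∎

For a Lipschitz index, it suffices to know the width for exact data. This applies in particular to the distance from any nonempty set of plants.

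**Corollary 1.** *Let $\Sigma_0=\{\Theta:\|\Theta\|\le R\}$, let $F$ be $1$-Lipschitz in the spectral norm, and let $0<\delta\le R$. Then*
$$\kappa(0,8\delta)\ \le\ N\Big(\frac{\delta^2}{16R},\,4\delta\Big)\ \le\ \frac{16R^2}{\delta^2}\,\kappa(0,\delta)^2 .$$

*Proof.* See Appendix B. ∎

### 4.2 Proof of Theorem 2

We compare each model with the true plant through a third plant. This plant imitates the model on $\mathcal L(M_t)$ and the true plant on $\mathcal L(\Theta^*)$. The following lemma constructs it.

**Lemma 2.** *Let $\Pi$ and $\Pi_+$ be orthogonal projectors with $\operatorname{im}\Pi\subseteq\operatorname{im}\Pi_+$. For any matrix $Z$ of compatible size, define*
$$S=\big(Z^\top(I-\Pi)Z\big)^{1/2},\qquad S_+=\big(Z^\top(I-\Pi_+)Z\big)^{1/2}.$$
*Then there is a contraction $C$ such that*
$$C\,\Pi_+=\Pi\qquad\text{and}\qquad\|(I-C)Z\|\le\operatorname{tr}S-\operatorname{tr}S_+ .$$

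*Proof.* Take the polar decompositions
$$(I-\Pi)Z=VS,\qquad(I-\Pi_+)Z=V_+S_+.$$
Here $V$ and $V_+$ are partial isometries with $\Pi V=0$, $\Pi_+V_+=0$ and $V_+^\top V_+S_+=S_+$. Define
$$C=\Pi+VV_+^\top .$$
Since $V_+^\top\Pi_+=0$, we have $C\Pi_+=\Pi$. The two terms of $C$ have orthogonal images, so for every $z$,
$$\|Cz\|^2\le\|\Pi z\|^2+\|(I-\Pi_+)z\|^2\le\|z\|^2 .$$

Next, $V_+^\top Z=V_+^\top(I-\Pi_+)Z=S_+$. Thus $CZ=\Pi Z+VS_+$, while $Z=\Pi Z+VS$. It follows that
$$(I-C)Z=V(S-S_+).$$
We have $S^2\succeq S_+^2$, and the matrix square root is monotone (Bhatia, 1997, Chapter V). Hence $S-S_+\succeq0$, and its norm is at most its trace. ∎

The obvious choice $C=I-(\Pi_+-\Pi)$ simply deletes the new directions. Only the squares of its errors telescope, which would lead to $R^2/\varepsilon^2$. Lemma 2 instead rotates the still unexplored part of $Z$ to compensate for the deletion, so that the errors themselves telescope.

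**Lemma 3.** *Let Assumption 1 hold and let $\kappa(\varepsilon,\delta)\le k$ with $k\ge1$. Let $M_1,\dots,M_T\in\Sigma_0$, and define $\mathcal V_1=\{0\}$ and $\mathcal V_{t+1}=\mathcal V_t+\mathcal L(M_t)$. Let $\Pi_t$ project onto $\mathcal V_t$, and let $Z_t$ be an orthonormal basis of $\mathcal L(M_t)$. Suppose that*
$$\|(M_t-\Theta^*\Pi_t)Z_t\|\le\varepsilon\quad\text{for all }t.\tag{1}$$
*Then $|F(M_t)-F(\Theta^*)|>2\delta$ holds for fewer than $kR/\varepsilon$ values of $t$.*

*Proof.* Let $Z_*$ be an orthonormal basis of $\mathcal L(\Theta^*)$, and set
$$\tau_t=\operatorname{tr}\big(Z_*^\top(I-\Pi_t)Z_*\big)^{1/2}.$$
Then $k\ge\tau_1\ge\tau_2\ge\dots\ge0$. Apply Lemma 2 to $\Pi_t$, $\Pi_{t+1}$ and $Z_*$ to obtain a contraction $C_t$. By Assumption 1,
$$\Theta_t:=\Theta^*C_t\in\Sigma_0 .$$

Since $\Pi_{t+1}Z_t=Z_t$, we have $\Theta_tZ_t=\Theta^*\Pi_tZ_t$. By (1) and informativity at $M_t$,
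$$|F(\Theta_t)-F(M_t)|\le\delta .$$
On the other hand,
$$\|(\Theta_t-\Theta^*)Z_*\|\le R\,(\tau_t-\tau_{t+1}).$$
Whenever the right side is at most $\varepsilon$, informativity at $\Theta^*$ gives $|F(\Theta_t)-F(\Theta^*)|\le\delta$, and hence $|F(M_t)-F(\Theta^*)|\le2\delta$.

The right sides sum to at most $kR$. So fewer than $kR/\varepsilon$ of them exceed $\varepsilon$. ∎

*Proof of Theorem 2.* The inputs applied before round $t$ form an orthonormal basis of $\mathcal V_t$. Hence
$$H_t=\Theta^*\Pi_t+WZ^\top,\qquad\|H_t-\Theta^*\Pi_t\|\le\varepsilon/2 .$$
Since $\Theta^*\Pi_t\in\Sigma_0$, Step 2 is feasible. Any choice in that step satisfies $\|M_t-\Theta^*\Pi_t\|\le\varepsilon$, which implies (1).

By Lemma 3, more than half of the values $F(M_t)$ lie within $2\delta$ of $F(\Theta^*)$, and so does their median. The number of inputs is at most $k(T-1)<2k^2R/\varepsilon$. ∎

**Remark 1 (Vector indices).** Lemma 3 holds unchanged if $F$ takes values in a metric space. Return any point that lies within $2\delta$ of more than half of the values $F(M_t)$. Such a point exists, because $F(\Theta^*)$ is one. Two majorities intersect, so the error is at most $4\delta$.

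In Example 2 the width is at most one. Under Assumption 1, the operating point is therefore found within $4\delta$ from at most $2R/\varepsilon$ inputs, with no further condition on $\varphi$.

**Remark 2 (Separate bounds on $A$ and $B$).** Suppose that a prior of norm at most $R$ is closed only under $(A,B)\mapsto(AC_1,BC_2)$ for contractions $C_1,C_2$. An example is $\{\|A\|\le a,\ \|B\|\le b\}$.

In Step 3, add the state part and the control part of $\mathcal L(M_t)$ separately, which takes at most $2k$ inputs. Apply Lemma 2 separately to the two row blocks of $Z_*$. The resulting contraction is block diagonal, and the sum of the two traces starts at no more than $2k$. With $T=\lceil4kR/\varepsilon\rceil$, the same proof gives the bound $8k^2R/\varepsilon$.

## 5 Other priors and noise models

### 5.1 Structured priors

Some condition on the prior is needed.

**Example 3 (Lossless plants).** Let $n$ be even, and let $\Sigma_0$ consist of the plants with $A$ orthogonal and $B=0$. Let $F$ be the norm of the first $n/2$ entries of $a=A^\top e_1$. For orthogonal $\tilde A$,
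$$\|\tilde A^\top e_1-a\|=\|(\tilde A-A)a\|.$$
The input $(a,0)$ thus shows that $\kappa(\varepsilon,\varepsilon)\le1$.

An adversary, however, can map each new state direction to a unit vector orthogonal to $e_1$ and to all earlier responses. After fewer than $n/2$ inputs, $a$ can still be any unit vector orthogonal to their state parts. It can be supported on either half of the coordinates, so both $F=0$ and $F=1$ remain possible. ∎

Many structured priors violate Assumption 1 but are preserved by Galerkin projection.

**Assumption 2.** Every $\Theta\in\Sigma_0$ satisfies $\|\Theta\|\le R$. Moreover, $(A,B)\in\Sigma_0$ implies $(PAP,PBQ)\in\Sigma_0$ for all orthogonal projectors $P$ and $Q$.

Within the ball, this allows us to require that $A$ be symmetric, be positive semidefinite, or have norm or numerical radius at most a given number. Any combination of these conditions is also allowed.

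**Theorem 4.** *Under Assumption 2, for every index $F$, every $\varepsilon>0$ and every $\delta\ge0$,*
$$N(\varepsilon/3,\,2\delta)\le\frac{12R^2}{\varepsilon^2}\,\kappa(\varepsilon,\delta)^2 .$$

*Proof.* See Appendix C. ∎

### 5.2 Persistent noise

Theorem 2 bounds the noise over the whole record, which is longer than the record of the informed designer. At a polynomial cost, it suffices to bound the noise over records of the same length.

**Theorem 5.** *Let $\Sigma_0$ be closed and convex and satisfy Assumption 1. Let $\kappa(\varepsilon,\delta)\le k$, with $k\ge1$ and $0<\varepsilon\le R$. Suppose that the noise matrix of every batch of at most $k$ inputs has norm at most $\varepsilon/3$. This holds if each noise vector has norm at most $\varepsilon/(3\sqrt k)$.*

*Then an online design determines $F$ within $2\delta$ from at most $20k^3R^3/\varepsilon^3$ inputs, applied in batches of spectral norm at most one.*

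*Proof.* See Appendix D. ∎

## 6 Conclusion and future works

We have related the shortest informative experiments to online input design for arbitrary properties of linear systems with resets. With exact data and no prior, not knowing the plant at most squares the number of inputs. With a norm bound and noise, the worst-case cost has order $k^2R/\varepsilon$ in large dimension. Neither bound requires the plant to be identified.

Three questions remain open.

- We do not know whether the powers in Theorems 4 and 5 are optimal. In particular, $R/\varepsilon$ may suffice for symmetric state matrices.
- Theorem 3 concerns deterministic designs. Randomized designs with a small failure probability may do better.
- Our designs reset the state. With trajectory data, the subspace requested by a wrong model may not be reachable by the true plant, and a different argument is needed.

## Appendix A. Proof of Theorem 3

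By scaling, let $R=1$. Put
$$p=\lfloor k/33\rfloor,\qquad\rho=1-10\varepsilon,\qquad\gamma=1-\rho^2 .$$
Then $10\varepsilon\le\gamma\le20\varepsilon\le1/10$. Choose $p$ disjoint groups $J_1,\dots,J_p$ of $32p$ state coordinates each, and let $J$ be their union. Define
$$x_j(A)=(I-\rho A)^{-1}e_j,\qquad F(\Theta)=\max_{i}\ \min_{j\in J_i}\ \log\|x_j(A)\| .$$

**The width.** Given $A$, select all indices of a maximizing group, and one minimizing index from each other group. Let $\mathcal L$ be spanned by the corresponding vectors $(x_j(A),0)$. Then $\dim\mathcal L\le33p\le k$.

Suppose that $\tilde\Theta\in\Sigma_0$ differs from $\Theta$ by at most $\varepsilon$ in norm on $\mathcal L$. We have
$$x_j(\tilde A)-x_j(A)=\rho\,(I-\rho\tilde A)^{-1}(\tilde A-A)\,x_j(A).$$
For each selected $j$, this vector has norm at most $\varepsilon\|x_j(A)\|/(1-\rho)=\|x_j(A)\|/10$. So $\log\|x_j\|$ changes by at most $\log(10/9)<1/8$.

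The maximizing group gives $F(\tilde\Theta)\ge F(\Theta)-1/8$. The minimizing indices give $F(\tilde\Theta)\le F(\Theta)+1/8$. This proves (a).

**Two elementary steps.** The adversary uses $B=0$. It maintains a subspace $\mathcal V\subseteq\mathbb R^n$ with projector $\Pi$, and a matrix $A$ that vanishes on $\mathcal V^\perp$. Initially $\mathcal V=\{0\}$ and $A=0$. A step adds a unit vector $v\perp\mathcal V$ to $\mathcal V$ in one of two ways.

- A *pass* replaces $A$ by $A+fv^\top$. Here $f$ is a unit vector orthogonal to $\mathcal V$, to $v$, to all $e_j$ with $j\in J$, and to all earlier vectors $f$.
- A *block* leaves $A$ unchanged.

The matrix $A$ is always a partial isometry, so $[A,0]\in\Sigma_0$. No step changes $A$ on the previous subspace $\mathcal V$.

For $j\in J$, write $x_j=x_j(A)$ and $\ell_j=(I-\Pi)x_j$. For the current step, let $\alpha_j=v^\top x_j=v^\top\ell_j$. Since $Af=0$ and $v^\top f=0$, substitution into $(I-\rho A)x_j=e_j$ shows that a pass gives
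$$x_j\leftarrow x_j+\rho\alpha_jf,\qquad\ell_j\leftarrow\ell_j-\alpha_jv+\rho\alpha_jf .$$
A block leaves $x_j$ unchanged and gives $\ell_j\leftarrow\ell_j-\alpha_jv$.

Each $x_j$ lies in the span of $e_j$ and the earlier vectors $f$. So the new $f$ is orthogonal to $x_j$ and to $\ell_j$. Let $s_j$ be the sum of $\gamma\alpha_j^2$ over all passes, and let $b_j$ be the sum of $\alpha_j^2$ over all blocks. The updates imply
$$\|\ell_j\|^2=1-s_j-b_j,\qquad\gamma\|x_j\|^2=\gamma+(1-\gamma)s_j.\tag{2}$$

The same updates show that no step increases the norm of any linear combination of the $\ell_j$. These vectors are initially orthonormal, so the matrix with columns $\ell_j$ is always a contraction. Hence, at every step,
$$\sum_{j\in J}\alpha_j^2\le1.\tag{3}$$

**The strategy.** Call $\sum_{j\in J_i}s_j$ the *load* of group $i$. All groups are initially *open*.

Given an input with state part $x\notin\mathcal V$, the adversary passes along the normalized vector $(I-\Pi)x$. In every case it then answers $Ax$. Afterwards it *closes*, one at a time, each open group whose load exceeds $2p$. Closing uses one block, as follows.

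By (3), the load of the group is at most $2p+1$. At most $p-1$ blocks have occurred, so $\sum_{j\in J}b_j\le p-1$. The group has $32p$ members, so one of them satisfies $s_j+b_j\le1/8$. The adversary blocks along $\ell_j/\|\ell_j\|$. This has two effects.

- From then on $\ell_j=0$, so $s_j\le1/8$ permanently.
- Since $\alpha_j^2\ge7/8$, (3) shows that all other numbers $b_{j'}$ increase by at most $1/8$ in total.

**Two consistent plants.** Suppose that the design stops after at most $p^2/\gamma$ inputs. Let $A_0$ be the current matrix. Every closed group has a member with $s_j\le1/8$. So does every open group, because its load is at most $2p$. By (2),
$$\gamma\,e^{2F([A_0,0])}\le\gamma+\frac{1-\gamma}{8}<0.22 .$$

By (3), the total load is at most $p^2$. So fewer than $p/2$ groups are closed. Their blocks have added less than $p/16$ in total to the numbers $b_j$ of the open groups. More than $p/2$ groups are open, so one of them has $b_j\le1/8$ for all its members.

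For each member $j$ of this group in turn, pass along the current $\ell_j/\|\ell_j\|$ until $\|\ell_j\|^2\le1/8$. Each such pass multiplies $\|\ell_j\|^2$ by $1-\gamma$. It increases no other norm $\|\ell_{j'}\|$ and changes no $b_{j'}$. Thus $\lceil3/\gamma\rceil$ passes per member suffice.

The resulting matrix $A_1$ is consistent with all responses. By (2), $s_j\ge3/4$ throughout the group, and so
$$\gamma\,e^{2F([A_1,0])}\ge3/4 .$$
Since $0.75/0.22>e$, the two indices differ by more than $1/2$. No answer is within $2\delta=1/4$ of both. As $p^2/\gamma\ge p^2/(20\varepsilon)$, this gives the bound in (b).

Finally, the construction takes at most $p^2/\gamma+p+32p\lceil3/\gamma\rceil$ steps. The vectors $f$ exist if $n$ exceeds $32p^2$ plus twice this number. This holds for $n\ge C_0k^2/\varepsilon$ with an absolute constant $C_0$. ∎

## Appendix B. Proof of Corollary 1

The first inequality follows from Lemma 1, since the width is nondecreasing in $\varepsilon$. For the second, put $\varepsilon=\delta^2/(8R)$. By Theorem 2, it suffices to show that a $(0,\delta)$-informative subspace at $\Theta$ is also $(\varepsilon,2\delta)$-informative.

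Let $\Pi$ be the projector onto this subspace. Let $\tilde\Theta\in\Sigma_0$ satisfy $\|(\tilde\Theta-\Theta)\Pi\|\le\varepsilon$. Put
$$D=R^2I-\Theta\Pi\Theta^\top\succeq0,\qquad G=\tilde\Theta(I-\Pi),\qquad\eta=2R\varepsilon .$$
Then
$$GG^\top\preceq R^2I-\tilde\Theta\Pi\tilde\Theta^\top\preceq D+\eta I,$$
so $K=(D+\eta I)^{-1/2}G$ is a contraction with $K\Pi=0$.

The plant $\hat\Theta=\Theta\Pi+D^{1/2}K$ satisfies $\hat\Theta\hat\Theta^\top\preceq R^2I$ and $\hat\Theta\Pi=\Theta\Pi$. Hence $|F(\hat\Theta)-F(\Theta)|\le\delta$. Moreover,
$$\|\hat\Theta-\tilde\Theta\|\le\varepsilon+\|(D+\eta I)^{1/2}-D^{1/2}\|\le\varepsilon+\sqrt\eta\le\delta .$$
The Lipschitz property gives $|F(\tilde\Theta)-F(\Theta)|\le2\delta$. ∎

## Appendix C. Proof of Theorem 4

Assume that $k=\kappa(\varepsilon,\delta)\ge1$. Put $\eta=\varepsilon/3$ and $T=\lceil4kR^2/\varepsilon^2\rceil$.

The design maintains subspaces $\mathcal X_t\subseteq\mathbb R^n$ and $\mathcal U_t\subseteq\mathbb R^m$, both initially zero. Let $P_t$ and $Q_t$ be their projectors, and let $\Pi_t=\operatorname{diag}(P_t,Q_t)$. The inputs before round $t$ form an orthonormal basis of $\mathcal X_t\times\mathcal U_t$. Thus
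$$H_t=X_+Z^\top=\Theta^*\Pi_t+E_t,\qquad\|E_t\|\le\eta .$$

Choose $M_t\in\Sigma_0$ with $\|M_t-P_tH_t\|\le\eta$. This is possible because $P_t\Theta^*\Pi_t\in\Sigma_0$. Any such choice satisfies
$$\|M_t-P_t\Theta^*\Pi_t\|\le2\eta.\tag{4}$$
Let $Z_t$ be an orthonormal basis of $\mathcal L(M_t)$, with state block $Z_t^x$ and control block $Z_t^u$. Set
$$\mathcal X_{t+1}=\mathcal X_t+\operatorname{im}Z_t^x+\operatorname{im}(H_tZ_t),\qquad\mathcal U_{t+1}=\mathcal U_t+\operatorname{im}Z_t^u .$$
If $t<T$, apply the new basis vectors, of which there are at most $3k$. At the end, return a median of the values $F(M_t)$.

For the analysis, put $D_t=P_{t+1}-P_t$ and $G_t=\Pi_{t+1}-\Pi_t$. By Assumption 2,
$$\Theta_t=(I-D_t)\,\Theta^*(I-G_t)\in\Sigma_0 .$$
We have $(I-G_t)Z_t=\Pi_tZ_t$ and $(I-P_{t+1})H_tZ_t=0$. Therefore
$$\Theta_tZ_t=P_t\Theta^*\Pi_tZ_t-(I-P_{t+1})E_tZ_t .$$
With (4), this gives $\|(\Theta_t-M_t)Z_t\|\le3\eta=\varepsilon$. Hence $|F(\Theta_t)-F(M_t)|\le\delta$.

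Let $Z_*$ be an orthonormal basis of $\mathcal L(\Theta^*)$. The two terms in
$$\Theta^*-\Theta_t=D_t\Theta^*+(I-D_t)\Theta^*G_t$$
have orthogonal images. The projectors $D_t$ are mutually orthogonal, and so are the $G_t$. Hence
$$\sum_t\|(\Theta^*-\Theta_t)Z_*\|_F^2\le\sum_t\Big(\|D_t\Theta^*Z_*\|_F^2+R^2\|G_tZ_*\|_F^2\Big)\le2kR^2 .$$

Fewer than $2kR^2/\varepsilon^2\le T/2$ terms on the left exceed $\varepsilon^2$. In all other rounds, informativity at $\Theta^*$ gives $|F(M_t)-F(\Theta^*)|\le2\delta$. So the median has the same accuracy. The design uses at most $3k(T-1)<12k^2R^2/\varepsilon^2$ inputs. ∎

## Appendix D. Proof of Theorem 5

Put $\eta=\varepsilon/3$ and $T=\lceil2kR/\varepsilon\rceil$. Define $\mathcal V_t$ and $\Pi_t$ from the accepted models as in Lemma 3. The design keeps a working model $M$ in the closed convex set
$$\mathcal K_t=\{M\in\Sigma_0:M=M\Pi_t\}.$$
These sets increase with $t$, and $\Theta^*\Pi_t\in\mathcal K_t$.

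Accept $M_1=M=0$ without an experiment. In round $t\ge2$, repeat the following test. Let $Z$ be an orthonormal basis of $\mathcal L(M)$. Apply the batch $\Pi_tZ$, and call its response $Y$.

- If $\|Y-MZ\|\le2\eta$, accept $M_t=M$ and end the round.
- Otherwise, choose unit vectors $a$ and $c$ with $a^\top(Y-MZ)c>2\eta$. Replace $M$ by the Frobenius projection of $M+\eta\,a(\Pi_tZc)^\top$ onto $\mathcal K_t$.

Every accepted model satisfies (1), since $3\eta=\varepsilon$. By Lemma 3, a median of the values $F(M_t)$ is within $2\delta$ of $F(\Theta^*)$.

It remains to count the tests. Let $\Phi=\|\Theta^*\Pi_t-M\|_F^2$, which is initially zero. At a rejection,
$$a^\top(\Theta^*\Pi_t-M)\,\Pi_tZc>\eta .$$
Since $\|\Pi_tZc\|\le1$, the update lowers $\Phi$ by at least $2\eta^2-\eta^2=\eta^2$. The projection does not increase it.

Passing from round $t$ to round $t+1$ raises $\Phi$ by $\|\Theta^*(\Pi_{t+1}-\Pi_t)\|_F^2\le kR^2$. So there are at most $(T-1)kR^2/\eta^2$ rejections. The total number of inputs is at most
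$$k(T-1)\Big(1+\frac{9kR^2}{\varepsilon^2}\Big)\le\frac{20k^3R^3}{\varepsilon^3}.\qquad∎$$

## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Buhrman, H., and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 21–43.

Camlibel, M. K., van Waarde, H. J., and Rapisarda, P. (2025). The shortest experiment for linear system identification. *Systems & Control Letters*, 197, 106045.

Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Gerencsér, L., Hjalmarsson, H., and Mårtensson, J. (2009). Identification of ARX systems with non-stationary inputs: asymptotic analysis with application to adaptive input design. *Automatica*, 45, 623–633.

Kang, S., and You, K. (2022). Minimum input design for direct data-driven property identification of unknown linear systems. arXiv:2208.13454.

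Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 153–175.

Peregudin, A., and Dinh, N. T. (2026). Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187.

Shakouri, A., van Waarde, H. J., and Camlibel, M. K. (2025). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. (2019). Querying a matrix through matrix-vector products. arXiv:1906.05736.

van Waarde, H. J. (2022). Beyond persistent excitation: online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 319–324.

van Waarde, H. J., Camlibel, M. K., and Mesbahi, M. (2022). From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Transactions on Automatic Control*, 67, 162–175.

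van Waarde, H. J., Eising, J., Trentelman, H. L., and Camlibel, M. K. (2020). Data informativity: a new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65, 4753–4768.

Wagenmaker, A., Simchowitz, M., and Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *International Conference on Machine Learning*.

Wang, Y., Rapisarda, P., Lu, J., and Liu, Y. (2026). Active informativity: online input design for data-driven control. arXiv:2609.37683.

Zhang, Z., and Shi, Y. (2010). On the parity complexity measures of Boolean functions. *Theoretical Computer Science*, 411, 2612–2618.
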